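# Minimax Rates for Offline Reinforcement Learning with Low Bellman Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning in MDPs of low Bellman rank. Liu, Snyder and Wei [LSW26] showed that this problem becomes learnable when every behavior policy contributes two samples and the optimal policy has bounded *policy feature coverage*. Their guarantee needs $\epsilon^{-4}$ samples, whereas $\epsilon^{-2}$ suffice online. This raises a question: *is the fourth power necessary?*

We determine the minimax sample complexity at fixed horizon, with no logarithmic gap. With rank $d$, coverage $C$ and value gap $\Delta$, it is $\Theta(dC^2/(\epsilon\Delta)^4)$. It is $\Theta(dC^2/\epsilon^4)$ under KL regularization and $\Theta(dC^2/\epsilon^{4\beta})$ for a decision boundary with curvature exponent $\beta$. So none of the three low-rank guarantees of [LSW26] can be improved in $\epsilon$ or $C$.

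Two improvements are possible. If all policies are covered, the answer is $\Theta(dC^2/\epsilon^3)$, so partial coverage changes the exponent itself. Moreover, our upper bounds do not depend on the size of the function class.

## 1 Introduction

Low Bellman rank is a standard condition under which a realizable class of value functions suffices for online reinforcement learning (RL) [JKA+17, DKL+21, JLM21]. An online learner runs a policy many times, measures the average Bellman error of each candidate function, and discards the candidates that fail. An offline learner must use whichever policies were run, and may see each of them only briefly.

Liu, Snyder and Wei [LSW26] identified conditions under which this is enough. Two independent transitions from one policy give an unbiased estimate of its squared average Bellman error, and a coverage condition transfers the estimate to the optimal policy. They also showed that neither condition can be dropped. However, their suboptimality bound decays at best as $n^{-1/4}$, and they give no matching lower bound.

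We show how far this guarantee can be improved. One family of horizon-four MDPs gives lower bounds in four settings, and a new analysis of paired samples matches all four. Section 2 summarizes the results, and Appendix A discusses further related work.

## 2 Results Overview

The table lists the number of sample pairs needed for suboptimality $\epsilon$. The horizon, the regularization weight and the curvature constants are held fixed.

| Setting | Upper bound from [LSW26] | Minimax (this work) |
|---|---|---|
| **(G)** partial coverage, value gap | $C^2\log\lvert\mathcal F\rvert/(\epsilon\Delta)^4$ | $dC^2/(\epsilon\Delta)^4$ |
| **(B)** partial coverage, curved boundary | $C^2\log\lvert\mathcal F\rvert/\epsilon^{4\beta}$ | $dC^2/\epsilon^{4\beta}$ |
| **(R)** partial coverage, KL regularization | $C^2\log\lvert\mathcal F\rvert/\epsilon^4$ | $dC^2/\epsilon^4$ |
| **(F)** full coverage | $C^2\log\lvert\mathcal F\rvert/\epsilon^4$ | $dC^2/\epsilon^3$ |

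The first three entries of the middle column combine Lemma 8 and Theorems 2–5 of [LSW26], with their parameter $\gamma$ tuned. The last entry is what their confidence set yields under full coverage.

**Lower bounds (Section 4).** The hard instances have at most three actions per state, deterministic rewards, and $|\mathcal F|\le 2^d$. The bounds persist when each behavior policy contributes any fixed number of samples. In (G), (B) and (F), the data also cover the optimal policy in the usual density-ratio sense, with constant 8.

**Upper bounds (Sections 5 and 6).** We show that the average Bellman errors of a function determine its action gaps at every reachable state, in a quantitatively stable way. For a loss written in terms of action gaps, the function class therefore behaves like a $d$-dimensional one. Under full coverage, the same fact makes the noise in the excess loss shrink near $Q^\star$, which lowers the exponent from four to three.

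### 2.1 Comparison with prior work on offline RL with low Bellman rank

**Improvement over [LSW26].** Their low-rank lower bounds, built on [JRSW24], apply when one of their assumptions fails. Ours apply when all of the assumptions hold. To our knowledge, no matching bounds were known in this model.

**Relation to weak instruments.** Behavior policies act as instruments for the Bellman equation. Mikusheva and Sun [MS22] showed that consistent testing in Gaussian instrumental-variable regression requires the total instrument strength to outgrow the square root of the number of instruments. For $n$ instruments of squared strength $\epsilon^2$, this reads $n\epsilon^2\gg\sqrt n$. That is the mechanism behind our fourth power. Their theorem does not by itself give an RL lower bound, since an MDP constrains the noise. Under full coverage, these constraints rule out the fourth power.

## 3 Notation and Setting

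We use the model of [LSW26]. The symbol $\lesssim$ hides absolute constants.

**Markov decision processes.** The finite state space has layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$, and each state has a finite action set. Observed rewards lie in $[0,1]$ and have mean $R(s,a)$. Let $\Pi$ be the set of all Markov policies. The occupancy measure $d^\pi$ has total mass $H$, and we write $\mathbb E^\pi[g]=\sum_{s,a}d^\pi(s,a)g(s,a)$.

The objective is $J(\pi)=\mathbb E^\pi[R(s,a)-\psi(\pi(\cdot|s);s)]$, where either $\psi\equiv0$ or $\psi(\nu;s)=\alpha\,\mathrm{KL}(\nu\|\pi_{\rm ref}(\cdot|s))$. Its maximizer is $\pi^\star$.

**Function approximation.** The learner has a finite class $\mathcal F$ of $[0,H]$-valued functions containing $Q^\star$. Put $f(s)=\max_\nu\{\mathbb E_{a\sim\nu}f(s,a)-\psi(\nu;s)\}$, and let $\pi_f$ attain the maximum, deterministically if $\psi\equiv0$. Define the *action gap* and the *average Bellman error* by
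$$\Gamma_f(s,a)=f(s)-f(s,a),\qquad e_f(\pi)=\mathbb E^\pi\big[f(s,a)-R(s,a)-\mathbb E_{s'\sim P(\cdot|s,a)}f(s')\big],$$
with $f(s')=0$ after layer $H$. Telescoping gives the standard identities
$$e_f(\pi)=f(s_1)-\mathbb E^\pi[R+\Gamma_f],\tag{1}$$
$$J(\pi)=f(s_1)-e_f(\pi)-A_f(\pi),\qquad A_f(\pi):=\mathbb E^\pi[\Gamma_f(s,a)+\psi(\pi(\cdot|s);s)].\tag{2}$$
Here $A_f\ge0$, $A_f(\pi_f)=0$ and $e_{Q^\star}=0$.

**Assumption 1 (Bellman rank).** There are maps $X:\Pi\to\mathbb R^d$ and $W:\mathcal F\to\mathbb R^d$, unknown to the learner, with $e_f(\pi)=\langle X(\pi),W(f)\rangle$.

**Offline data.** The dataset consists of $n$ independent groups. For each group, an unobserved policy $\pi\sim\underline\mu$ is drawn, followed by $k$ independent tuples $(s,a,r,s')$ with $(s,a)\sim d^\pi/H$. The case $k=2$ is the *double policy sampling* of [LSW26].

**Definition 1 (Coverage).** Let $\Sigma=\mathbb E_{\pi\sim\underline\mu}[X(\pi)X(\pi)^\top]$. The policy feature coverage $\underline C^\pi$ is the least $c\geq0$ with $X(\pi)X(\pi)^\top\preceq c\Sigma$. The density coverage is $C^\pi=\max_{s,a}d^\pi(s,a)/\mathbb E_{\pi'\sim\underline\mu}d^{\pi'}(s,a)$.

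Thus $\underline C^\pi=X(\pi)^\top\Sigma^\dagger X(\pi)$ when $X(\pi)$ lies in the range of $\Sigma$, and it is infinite otherwise. With $L(f)=\mathbb E_{\pi\sim\underline\mu}[e_f(\pi)^2]$, finite coverage gives
$$e_f(\pi)^2\le\underline C^\pi L(f).\tag{3}$$

**The four settings.** Let $C\ge1$. In (G), (B) and (R) we assume $\underline C^{\pi^\star}\le C$. Only (R) is regularized.

- **(G)** $\Gamma_{Q^\star}(s,a)\ge\Delta$ whenever $a\ne\pi^\star(s)$.
- **(B)** $Q^\star$ is linear in known features $\phi$. For some $\beta\ge1$ and all $\pi,s,a,a'$,
$$|Q^\pi(s,a)-Q^\pi(s,a')|\le L_0\|\phi(s,a)-\phi(s,a')\|,\qquad \Gamma_{Q^\star}(s,a)\ge\kappa\|\phi(s,a)-\phi(s,\pi^\star(s))\|^\beta.$$
- **(R)** $\psi$ is the KL regularizer with weight $\alpha>0$.
- **(F)** $\underline C^\pi\le C$ for every $\pi\in\Pi$.

In (F) we may assume $d\le C$. Indeed, all features lie in the range of $\Sigma$, and $\operatorname{rank}\Sigma=\mathbb E_{\pi\sim\underline\mu}\underline C^\pi\le C$.

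All rates are expressed through
$$\eta=(dC^2/n)^{1/4}.$$

## 4 Information-Theoretic Lower Bounds

**Theorem 1.** Fix $k\ge2$, and let $n\ge1$, $d\ge2$ and $C\ge1$. In each case below, there are a class $\mathcal F$ with $|\mathcal F|\le2^d$ and a finite family of realizable instances satisfying Assumption 1. They have $H=4$, deterministic rewards and at most three actions per state. Every learner has, on some instance,
$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\ \ge\ c\cdot\begin{cases}\min\{1,\eta/\Delta\}&\text{in (G), for any }0<\Delta\le1/8,\\ \min\{1,\eta^{1/\beta}\}&\text{in (B), for any }\beta\ge1,\text{ with }L_0=8,\ \kappa=3^{-\beta}/2,\\ \min\{1,\eta\}&\text{in (R), with }\alpha=1,\\ \min\{1,\eta^{4/3}\}&\text{in (F), if }C\ge\max\{8,d\},\end{cases}$$
where $c>0$ depends only on $k$. In (G), (B) and (F), also $C^{\pi^\star}\le8$. In (F), the value gap is $1/8$.

*Proof sketch.* Take one hidden sign $\theta$, and let $C$ and $\Delta$ be constants. The MDP has two branches.

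The optimal policy takes the *play* branch. With probability about $\epsilon$, it then faces a decision that requires knowing $\theta$. The data cover this branch, but they pass through very large blocks of states and reveal nothing about $\theta$.

The *probe* branch ends, with probability $p$, in one of two states whose values depend on $\theta$. Each probing behavior policy favors one of these states with bias $b$, in a random direction. A compensating bias between two states of known value keeps the Bellman error of $Q^\star$ at zero. The wrong function then has average Bellman error of order $pb$, so $\pi^\star$ is covered once $pb\asymp\epsilon$.

A single sample is uninformative because the direction of the bias is random. The learner must correlate the two biases across samples from one policy, and a group carries only $O(p^3b^4)$ information.

Under partial coverage we take $p=1/2$ and $b\asymp\epsilon$, which forces $n\gtrsim\epsilon^{-4}$. But a policy that tries the unobserved terminal actions can have Bellman error of order $p$. Covering that policy too requires $b\asymp1$. We then take $p\asymp\epsilon$, which forces $n\gtrsim\epsilon^{-3}$. Appendix B gives the full proof, with order $d$ hidden signs. ∎

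In these instances $Q^\star$ and $V^\star$ are linear in known features. They can therefore be learned online from $\tilde O(\mathrm{poly}(d)/\epsilon^2)$ episodes [DKL+21].

## 5 Bounding the Estimation Error by the Rank

Let $\mathcal E$ be the linear span of $\{e_f:f\in\mathcal F\}$, with norm $\|e\|=\sup_\pi|e(\pi)|$. Assumption 1 gives $\dim\mathcal E\le d$. Call a state *reachable* if some policy visits it with positive probability. Proofs for this section are in Appendix C.

### 5.1 Average Bellman Errors Determine Action Gaps

**Lemma 2.** There are seminorms $N_s$ on $\mathcal E$, one for each reachable state $s$, with the following properties.

1. $\sum_{s\in\mathcal S_h}d^\pi(s)N_s(e)\le2\|e\|$ for all $\pi$, $h$ and $e\in\mathcal E$.
2. $|\Gamma_f(s,a)-\Gamma_g(s,a)|\le N_s(e_f-e_g)$ for all $f,g\in\mathcal F$ and all actions $a$.

Moreover, $|f(s_1)-g(s_1)|\le\|e_f-e_g\|$.

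The analogous statement for one-step Bellman residuals is false. With one action per state, $e_f$ records only $f(s_1)$, while the residuals depend on all of $f$. This is why we use the telescoped form (1).

### 5.2 A Telescoped Loss

From now on $k=2$. For a pair containing $(s,a,r)$ and $(\tilde s,\tilde a,\tilde r)$, define
$$\rho_f=f(s_1)-H\big(r+\Gamma_f(s,a)\big),\qquad\tilde\rho_f=f(s_1)-H\big(\tilde r+\Gamma_f(\tilde s,\tilde a)\big).$$
Let $\hat L(f)$ be the average of $\rho_f\tilde\rho_f$ over the dataset. By (1) and conditional independence, $\mathbb E\hat L(f)=L(f)$.

**Lemma 3.** For $\varrho>0$, let $Z_\varrho=\max_{f:\|e_f\|\le\varrho}|\hat L(f)-\hat L(Q^\star)-L(f)|$. Under Assumption 1,
$$\mathbb EZ_\varrho\lesssim H^4\Big(\sqrt{d\varrho/n}+d/n\Big).$$

The bound does not involve $|\mathcal F|$, and its main term shrinks with $\varrho$.

## 6 Matching Upper Bounds

Throughout this section, Assumption 1 holds and $\eta\le1$. Proofs are in Appendix D.

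### 6.1 Partial Coverage

In (G) and (B), first discard every $f$ that violates the required lower bound on action gaps, with $(f,\pi_f)$ in place of $(Q^\star,\pi^\star)$. This needs no data and keeps $Q^\star$. Then compute
$$\hat f\in\operatorname*{argmin}_f\ \{f(s_1)+\lambda\hat L(f)\},\qquad\lambda=C/(H^{5/2}\eta).$$

**Theorem 4.** The policy $\pi_{\hat f}$ satisfies
$$\mathbb E[J(\pi^\star)-J(\pi_{\hat f})]\lesssim\begin{cases}H^{7/2}\eta/\Delta&\text{in (G)},\\ L_0H\,(H^{5/2}\eta/\kappa)^{1/\beta}&\text{in (B)},\\ (1+H/\alpha)(1+H^3/\alpha)H^{5/2}\eta&\text{in (R)}.\end{cases}$$

### 6.2 Full Coverage

**Theorem 5.** In (F), any $\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\hat L(f)$ satisfies
$$\mathbb E[J(\pi^\star)-J(\pi_{\hat f})]\lesssim H^{8/3}(dC^2/n)^{1/3}.$$

This algorithm has no tuning parameter and needs no value gap. A function with $\|e_f\|=\varrho$ has loss at least $\varrho^2/C$, while its excess loss fluctuates by about $\sqrt{d\varrho/n}$. The two balance at $\varrho^3=dC^2/n$.

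# Appendices

## A Related Work

**Offline RL theory.** Under Bellman completeness, $\epsilon^{-2}$ samples suffice with full coverage [CJ19], and with partial coverage plus a value gap [LSW26]. Realizability and density coverage alone do not suffice [FKSX22, JRSW24].

We borrow several devices from this literature. Hiding a partition inside a large block of states comes from [FKSX22]. A trap with unobserved actions, which turns a small gap into a large loss, comes from [LSW26], as does the use of a product loss in this model. Theorem 4 combines Lemma 3 with the gap argument of [CJ22] and penalized pessimism as in [XCJ+21]. The localization step in Theorem 5 is standard [MN06], and its new input is Lemma 2.

**Instrumental variables.** Multiplying residuals of different samples that share an instrument is the jackknife idea of [AIK99], extended to general function classes in [vdLKB25]. For a different notion of coverage without completeness, in linear policy evaluation, see [AHKJ26].

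## B Proofs in Section 4

### B.1 MDP construction

Fix an integer $m\ge1$, numbers $p,q,b\in(0,\frac12]$, and $0<2\Delta\le\tau\le\frac14$. Let $K\ge8(nk)^2$ be a multiple of $2m$. An instance has hidden signs $\theta\in\{\pm1\}^m$ and $\omega\in\{\pm1\}$. Put $\theta_0=1$.

The states after $s_1$ are as follows, where $i\in[m]$, $j\in\{0,\dots,m\}$ and $a,y\in\{\pm1\}$.

- Layer 2 contains $s_2$ and the decision states $t_i$.
- Layer 3 contains the *blocks* $Y$ and $U_{i,a}$, each with $K$ states.
- Layer 4 contains the states $z_{j,y}$, a state $\mathsf{safe}$, and the traps $x_{i,a}$.
- A separate chain through layers 2–4 has one action per state and zero reward.

Block states carry hidden labels. Each state of $Y$ has a label $(i,\sigma)\in[m]\times\{\pm1\}$, and all labels occur equally often. In each $U_{i,a}$, exactly half of the states are *marked*. In the table, a dash denotes the only available action.

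| State | Action | Reward | Next state | $Q^\star$ |
|---|---|---|---|---|
| $s_1$ | play | $1$ | each $t_i$ w.p. $q/m$, otherwise the chain | $1+\frac{3q}4$ |
| $s_1$ | probe | $0$ | $s_2$ | $\frac34$ |
| $s_2$ | – | $0$ | uniform in $Y$ | $\frac34$ |
| $w\in Y$ | $a=\pm1$ | $\frac{1+a}8$ | see (4) | $\frac12+\frac{1+a}8$ |
| $z_{j,y}$ | $a\in\{0,1\}$ | $a(\frac12+\frac{\theta_jy}4)$ | terminal | the reward |
| $t_i$ | $a=\pm1$ | $\frac14$ | uniform marked state of $U_{i,a}$ | $\frac34-\frac\Delta2(1-a\theta_i)$ |
| $t_i$ | $0$ | $0$ | uniform unmarked state of $U_{i,1}\cup U_{i,-1}$ | $\frac12-\frac\Delta2$ |
| $w\in U_{i,\theta_i}$ | – | $0$ | $\mathsf{safe}$ if marked, otherwise $x_{i,\theta_i}$ | $\frac12$ |
| $w\in U_{i,-\theta_i}$ | – | $0$ | $\mathsf{safe}$ or $x_{i,-\theta_i}$, equally likely | $\frac12-\Delta$ |
| $\mathsf{safe}$ | – | $\frac12$ | terminal | the reward |
| $x_{i,a}$ | $a'=\pm1$ | $\frac12-\Delta(1-a\theta_i)-\frac\tau2(1-a'\omega)$ | terminal | the reward |
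| $x_{i,a}$ | $0$ | $\frac12-2\tau$ | terminal | the reward |

If $w\in Y$ has label $(i,\sigma)$, then for $y=\pm1$,
$$P(z_{i,y}|w,a)=\frac{p(1+ba\sigma y)}2,\qquad P(z_{0,y}|w,a)=\frac{1-p-pb\theta_ia\sigma y}2.\tag{4}$$
The next state $z_{j,y}$ therefore satisfies
$$\mathbb E[\theta_jy\mid w,a]=pb\theta_ia\sigma-pb\theta_ia\sigma=0.\tag{5}$$

Backward induction using (5) gives the last column of the table. All rewards lie in $[0,1]$. The action $-\theta_i$ at $t_i$ has gap $\Delta$, suboptimal actions at traps have gap at least $\tau$, and all other suboptimal actions have gap at least $\frac14$. The optimal policy chooses play and takes $\theta_i$ at $t_i$, after which it reaches $\mathsf{safe}$.

### B.2 Function class and Bellman rank

The function $Q^\star=:f_{\theta,\omega}$ does not depend on the hidden labels. Let $\mathcal F$ consist of these functions.

Both $f_{\theta,\omega}(s,a)$ and $f_{\theta,\omega}(s)$ are affine in $(\theta,\omega)$, and $f_{\theta,\omega}(s_1)$ is constant. Write $\nabla\Gamma(s,a)$ for the coefficient vector of the resulting affine action gap. By (1),
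$$e_{f_{\theta',\omega'}}(\pi)=\big\langle X(\pi),(\theta-\theta',\omega-\omega')\big\rangle,\qquad X(\pi)=\mathbb E^\pi[\nabla\Gamma].\tag{6}$$
The rank is thus at most $m+1$, and at most $m$ if $\omega$ is fixed.

The coefficient of $\theta_i$ is $y/4$ at $(z_{i,y},0)$, $-a\Delta/2$ at $(t_i,a)$, $a\Delta$ at $(x_{i,a},0)$, and zero elsewhere. The coefficient of $\omega$ is nonzero only for the actions $\pm1$ at traps. Hence
$$X(\pi^\star)=-\frac{q\Delta}{2m}(\theta,0),\qquad|X_i(\pi)|\le\frac{\max\{p,q\}}{4m}\quad\text{for all }\pi\text{ and }i\in[m].\tag{7}$$
For the inequality, probing reaches $\{z_{i,1},z_{i,-1}\}$ with probability $p/m$, playing reaches $t_i$ with probability $q/m$, and $3\Delta/2\le\frac14$.

### B.3 Dataset construction and coverage

With probability $\frac12$, the behavior policy is $\pi_{\rm c}$. It chooses play, takes $1,-1,0$ at $t_i$ with probabilities $\frac14,\frac14,\frac12$, and takes $0$ at traps. Since $d^{\pi^\star}\le4d^{\pi_{\rm c}}$, we have $C^{\pi^\star}\le8$.

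Otherwise, the behavior policy is $\pi_\xi$ for a random $\xi\in\{\pm1\}^m$. It chooses probe, takes $a=\xi_i\sigma$ at a state labeled $(i,\sigma)$, and takes $0$ in the last layer. By (4),
$$X(\pi_\xi)=\frac{pb}{4m}(\xi,0).\tag{8}$$

We use two designs.

- **Aligned design.** Take $p=\frac12$ and $\xi$ uniform on $\{\theta,-\theta\}$. Then $\Sigma\succeq\frac{b^2}{128m^2}(\theta,0)(\theta,0)^\top$, and (7) gives $\underline C^{\pi^\star}\le32q^2\Delta^2/b^2$.
- **Spread design.** Take $q=p$, $\Delta=\frac18$, $\tau=\frac14$, and $\xi$ uniform on $\{\pm1\}^m$. Fix $\omega=1$ in the MDP and in $\mathcal F$, and drop its coordinate. Then $\Sigma\succeq\frac{p^2b^2}{32m^2}I$, and (7) gives $\underline C^\pi\le2m/b^2$ for every $\pi$.

### B.4 Lower bound proof

Draw $\theta$, the labels and, in the aligned design, $\omega$ independently and uniformly. Let $\mathbb P_\theta$ be the law of the dataset given $\theta$. The data never include the actions $\pm1$ at a trap, so $\omega$ is independent of $\theta$, the labels and the data jointly. Put $c_k=128k^38^k$.

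**Lemma 6 (The signs cannot be estimated).** Suppose that $c_knb^4\le m$ in the aligned design, or that $c_knp^3b^4\le m^3$ in the spread design. Then every randomized estimator has $\Pr(\hat\theta_i\ne\theta_i)\ge\frac14$ for every $i\in[m]$.

*Proof.* Let $\theta'$ be $\theta$ with coordinate $i$ flipped. By the two-point testing bound, it suffices to show $D_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\frac12$.

**Step 1: erase the names of block states.** Form the *reduced dataset* by replacing each block state with the name of its block. Call its law $\bar{\mathbb P}_\theta$.

A tuple contains at most one block state. Given the labels and the behavior policies, the tuples are independent, and each contains a specified block state with probability at most $2/K$. So some block state occurs twice with probability at most $(nk)^2/K\le\frac18$.

Uniform labels arise by applying an independent uniform permutation to each block of a fixed labeling. This permutes the dataset in the same way. If no block state repeats, the permuted names are uniformly random distinct elements of their blocks, whatever the reduced dataset is. Thus $\mathbb P_\theta$ is within $\frac18$ of the law obtained by inserting such names into a draw from $\bar{\mathbb P}_\theta$. The insertion does not depend on $\theta$, so
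$$D_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\tfrac14+D_{\rm TV}(\bar{\mathbb P}_\theta,\bar{\mathbb P}_{\theta'}).\tag{9}$$

**Step 2: identify the informative observations.** Under $\pi_{\rm c}$, the marked and unmarked halves of each $U_{i,a}$ have equal mass. A reduced transition out of this block therefore goes to $\mathsf{safe}$ or $x_{i,a}$ with equal probability, for either value of $\theta_i$. The other reduced tuples from $\pi_{\rm c}$ also have laws independent of $\theta$.

Under $\pi_\xi$, call the index $(j,y)$ of the terminal state the *outcome*. The action taken in $Y$ is a fair sign independent of the outcome, because $\sigma$ is fair and (4) depends on $(a,\sigma)$ only through $a\sigma$. A reduced group can thus be simulated, without knowing $\theta$, from $k$ outcomes that are independent given $\xi$.

Let $P_0$ give $j=0$ probability $1-p$ and each $j\in[m]$ probability $p/m$, with $y$ an independent fair sign. By (4), an outcome has density $1+v_{\theta,\xi}$ with respect to $P_0$, where
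$$v_{\theta,\xi}(j,y)=b\xi_jy\quad(j\ge1),\qquad v_{\theta,\xi}(0,y)=-\frac{pb}{1-p}\cdot\frac{\langle\theta,\xi\rangle}m\,y.$$
In particular, $|v_{\theta,\xi}|\le b$.

In both designs, $\xi$ and $-\xi$ have the same law. The density of $k$ outcomes with respect to $P_0^{\otimes k}$ is therefore
$$G_\theta(o_1,\dots,o_k)=\mathbb E_\xi\,\Psi\big(v_{\theta,\xi}(o_1),\dots,v_{\theta,\xi}(o_k)\big),$$
where
$$\Psi(v)=\tfrac12\prod_l(1+v_l)+\tfrac12\prod_l(1-v_l)=\sum_{I\subseteq[k],\ |I|\text{ even}}\ \prod_{l\in I}v_l.$$
On $[-b,b]^k$, the first expression gives $\Psi\ge2^{-k}$, and the second gives $|\partial_l\Psi|\le2^kb$.

**Step 3: compare the two densities.** Let $\xi'$ be $\xi$ with coordinate $i$ flipped. If $\xi$ has the design law for $\theta$, then $\xi'$ has the design law for $\theta'$. Since $\langle\theta',\xi'\rangle=\langle\theta,\xi\rangle$, the functions $v_{\theta,\xi}$ and $v_{\theta',\xi'}$ agree except at $j=i$. Hence $G_\theta=G_{\theta'}$ unless some outcome has $j=i$. That event has $P_0^{\otimes k}$-probability at most $kp/m$.

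We next bound the size of the difference. In the aligned design, $|v_{\theta,\xi}-v_{\theta',\xi'}|\le\delta:=2b$. In the spread design we may instead use the same $\xi$ on both sides, and $|v_{\theta,\xi}-v_{\theta',\xi}|\le\delta:=4pb/m$. In either case, $|G_\theta-G_{\theta'}|\le k2^kb\delta$. Therefore
$$\chi^2(G_\theta\|G_{\theta'})\le2^k\cdot\frac{kp}m\cdot(k2^kb\delta)^2=k^38^k\,\frac{pb^2\delta^2}m\le\frac1{8n},$$
where the last step is the hypothesis.

By data processing, $\mathrm{KL}\le\chi^2$, and independence of the reduced groups, $\mathrm{KL}(\bar{\mathbb P}_\theta\|\bar{\mathbb P}_{\theta'})\le\frac18$. Pinsker's inequality bounds the last term of (9) by $\frac14$. ∎

**Lemma 7 (Wrong signs are costly).** Under the hypothesis of Lemma 6, every learner has $\mathbb E[J(\pi^\star)-J(\hat\pi)]\ge q\tau/16$.

*Proof.* By (2), the suboptimality is $\mathbb E^{\hat\pi}[\Gamma_{Q^\star}]$. Probing costs at least $\frac14$, as does action $0$ at $t_i$.

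In the spread design, action $-\theta_i$ at $t_i$ costs $\frac18\ge\tau/4$. In the aligned design, it leads to a trap with probability $\frac12$. There, every action has gap at least $\tau/2$ on average over $\omega$, so the average cost is again at least $\tau/4$.

Let $D=\frac{q\tau}{4m}\sum_i(1-\hat\pi(\theta_i|t_i))$, which is at most $\frac14$. Averaged over $\omega$, the suboptimality is at least
$$\tfrac14\hat\pi(\text{probe}|s_1)+D\,\hat\pi(\text{play}|s_1)\ge D.$$
Apply Lemma 6 to $\hat\theta_i\sim\hat\pi(\cdot|t_i)$. ∎

*Proof of Theorem 1.* It suffices to bound the average suboptimality over the instances.

**Setting (G).** Use the aligned design with $m=d-1\ge d/2$ and $b=6q\Delta/\sqrt C\le\frac12$. Then $\underline C^{\pi^\star}\le C$. The hypothesis of Lemma 6 holds whenever
$$q\Delta\le c'\eta,\qquad c':=(2c_k)^{-1/4}/6.\tag{10}$$
Take $\tau=\frac14$ and $q=\min\{\frac12,c'\eta/\Delta\}$, and apply Lemma 7.

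**Setting (B).** Use the same design and the same formulas for $m$ and $b$. Take $q=\frac12$, $\tau=\min\{\frac14,(c'\eta)^{1/\beta}\}$ and $\Delta=\tau^\beta/2$. Then (10) holds, and Lemma 7 gives the claimed bound.

It remains to supply features. Let $\phi(s,a)$ list the constant term and the coefficients of the affine map $(\theta,\omega)\mapsto f_{\theta,\omega}(s,a)$. Append a coordinate equal to $\tau a$ at $(t_i,a)$ and zero elsewhere. Then $Q^\star=\langle\phi,(1,\theta,\omega,0)\rangle$. There are two kinds of pairs of distinct actions.

- For the pair $\pm1$ at $t_i$, or any pair at a trap, the feature distance lies in $[\tau,3\tau]$. The $Q^\pi$-values differ by at most $2\tau$, since the possible terminal rewards lie in $[\frac12-2\tau,\frac12]$. If one action is optimal, the other has gap at least $\Delta=\kappa(3\tau)^\beta$.
- For every other pair, the feature distance lies in $[\frac14,1]$, and the $Q^\pi$-values lie in $[0,2]$. If one action is optimal, the other has gap at least $\frac14\ge\kappa$.

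Both inequalities in (B) follow, with $L_0=8$.

**Setting (F).** Use the spread design with $m=\min\{d,\lfloor C/8\rfloor\}\ge d/16$ and $b=\sqrt{2m/C}\le\frac12$. Every policy has $\underline C^\pi\le C$. The hypothesis of Lemma 6 becomes $4c_knp^3\le mC^2$. Take
$$p=q=\min\Big\{\tfrac12,\ \big(mC^2/(4c_kn)\big)^{1/3}\Big\}$$
and apply Lemma 7.

**Setting (R).** Keep the probe branch and the aligned design, with $m=d$. Delete $\omega$, the states $t_i$, the blocks $U_{i,a}$, the traps and $\mathsf{safe}$. Let $\pi_{\rm ref}$ be uniform, except that $\pi_{\rm ref}(\text{probe}|s_1)=q$. With $\alpha=1$,
$$V^\star(z_{j,y})=\log\frac{1+e^{1/2+\theta_jy/4}}2=\bar v+\gamma\theta_jy,\qquad\pi^\star(1|z_{j,y})=\frac1{1+e^{-1/2-\theta_jy/4}}=\bar u+\zeta\theta_jy,$$
for numerical constants with $0\le\bar v\le\frac12$, $\gamma\ge\frac18$ and $\frac1{20}\le\zeta\le\frac1{16}$.

By (5), $Q^\star(w,a)=\bar v+\frac{1+a}8$ on $Y$. So $V^\star(s_2)$ is a numerical constant in $[0,1]$. Let play earn this constant and lead to the chain. The two actions at $s_1$ then have equal values, and $\pi^\star(\text{probe}|s_1)=q$.

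Let $\mathcal F$ consist of the resulting regularized $Q^\star$-functions. Formula (6) still holds. The coefficient of $\theta_i$ is now $(\gamma-a/4)y$ at $(z_{i,y},a)$ and zero elsewhere. Since $\pi^\star$ ignores the labels, it reaches each $z_{i,y}$ with probability $qp/(2m)$. Hence
$$X(\pi_\xi)=\frac{\gamma pb}m\,\xi,\qquad X(\pi^\star)=-\frac{qp\zeta}{4m}\,\theta,\qquad\underline C^{\pi^\star}\le2\Big(\frac{q\zeta}{4\gamma b}\Big)^2\le\frac{q^2}{b^2}.$$
Take $b=q/\sqrt C$ and $q=\min\{\frac12,c_k^{-1/4}\eta\}$. Lemma 6 applies, because the probe data are unchanged and $\pi_{\rm c}$ remains uninformative.

Let $\hat q=\hat\pi(\text{probe}|s_1)$ and $\hat\theta_i=\operatorname{sign}(\hat\pi(1|z_{i,1})-\bar u)$. By (2), the suboptimality equals $\mathbb E^{\hat\pi}[\mathrm{KL}(\hat\pi(\cdot|s)\|\pi^\star(\cdot|s))]$. By (4), the policy $\hat\pi$ reaches $z_{i,1}$ with probability at least $\hat q/(8m)$. If $\hat\theta_i\ne\theta_i$, Pinsker's inequality shows that the divergence there is at least $2\zeta^2\ge1/200$.

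With $D=\frac1{1600m}\sum_i\mathbf 1\{\hat\theta_i\ne\theta_i\}$, we obtain
$$J(\pi^\star)-J(\hat\pi)\ge\mathrm{KL}\big(\mathrm{Ber}(\hat q)\|\mathrm{Ber}(q)\big)+\hat qD\ge-\log(1-q+qe^{-D})\ge qD/2.$$
The middle step minimizes over $\hat q$. Lemma 6 gives $\mathbb ED\ge1/6400$. ∎

**Remark (single samples).** For $k=1$ we have $\Psi\equiv1$, so Lemma 6 holds for every $n$. The spread design with $m=1$ and $p=b=\frac12$ then forces suboptimality at least $1/128$ at every sample size. This holds with rank one, horizon four and $\underline C^\pi\le8$ for all $\pi$.

## C Proofs in Section 5

*Proof of Lemma 2.* For a real function $c(s,a)$, let $V_c^\pi(s)$ be the expected sum of $c$ from $s$ onward under $\pi$, without regularization. Define
$$\operatorname{rng}_s(c)=\max_\pi V_c^\pi(s)-\min_\pi V_c^\pi(s).$$
This is a seminorm in $c$. Say that $c$ *represents* $e\in\mathcal E$ if $e(\pi)-\mathbb E^\pi[c]$ is constant in $\pi$. By (1) and linearity, every $e\in\mathcal E$ has a representative.

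Fix $\pi$ and $h$. By dynamic programming, one Markov policy maximizes $V_c$ at all states, and another minimizes it at all states. Let $\pi^+$ and $\pi^-$ follow $\pi$ before layer $h$, and follow these two policies from layer $h$ on. If $c$ represents $e$, then
$$\sum_{s\in\mathcal S_h}d^\pi(s)\operatorname{rng}_s(c)=e(\pi^+)-e(\pi^-)\le2\|e\|.\tag{11}$$

If $c$ and $c'$ represent the same $e$, then $c-c'$ represents zero. By (11), $\operatorname{rng}_s(c-c')=0$ at every reachable $s$. So $N_s(e):=\operatorname{rng}_s(c)$ is a well-defined seminorm on $\mathcal E$, and (11) proves property 1.

Now take $c=\Gamma_g-\Gamma_f$. By (1),
$$e_f(\pi)-e_g(\pi)=f(s_1)-g(s_1)+\mathbb E^\pi[c],\tag{12}$$
so $c$ represents $e_f-e_g$. The definition of $f(s)$ places $f(s)-g(s)$ between the minimum and the maximum over $a$ of $f(s,a)-g(s,a)$. Therefore, at every state,
$$\min_ac(s,a)\le0\le\max_ac(s,a).$$

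The policy that always maximizes the immediate value of $c$ collects only nonnegative terms. It thus has $V_c(s)\ge\max_ac(s,a)$. Likewise, the policy that always minimizes it has $V_c(s)\le\min_ac(s,a)$. Hence
$$\operatorname{rng}_s(c)\ge\max_ac(s,a)-\min_ac(s,a)\ge\max_a|c(s,a)|,$$
which is property 2. These two policies also have $\mathbb E^\pi[c]\ge0$ and $\mathbb E^\pi[c]\le0$, respectively. Substituting them into (12) proves the last claim. ∎

*Proof of Lemma 3.* We have $|\rho_f|,|\tilde\rho_f|\le2H^2$. Define the normalized excess loss of a pair by
$$\ell_f=\frac{\rho_f\tilde\rho_f-\rho_{Q^\star}\tilde\rho_{Q^\star}}{8H^4}.$$
Then $|\ell_f-\ell_g|\le1$ and $\ell_{Q^\star}=0$. Sampled states are reachable, so Lemma 2 gives
$$|\ell_f-\ell_g|\le M(e_f-e_g),\qquad M(e):=\tfrac14\big(2\|e\|+N_s(e)+N_{\tilde s}(e)\big),\qquad\mathbb EM(e)\le2\|e\|.\tag{13}$$
If $\mathcal E=\{0\}$, then $Z_\varrho=0$, so assume otherwise. Let $\mathcal L=\{\ell_f:\|e_f\|\le\varrho\}$, and write $\hat{\mathbb E}$ for the empirical average.

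**Step 1: bound empirical packing numbers by volume.** The average $\hat M=\hat{\mathbb E}M$ is a norm on $\mathcal E$. Let $B=\{e\in\mathcal E:\|e\|\le\varrho\}$, and let $t>0$ be the mean of $\hat M$ under the uniform distribution on $B$. By (13) and Fubini's theorem, $\mathbb Et\le2\varrho$. By Markov's inequality, $B'=\{e\in B:\hat M(e)\le2t\}$ has at least half the volume of $B$.

Suppose $\ell_{f_1},\dots,\ell_{f_N}\in\mathcal L$ have pairwise empirical $L^2$ distances greater than $u$. For $i\neq j$,
$$\hat M(e_{f_i}-e_{f_j})\ge\hat{\mathbb E}|\ell_{f_i}-\ell_{f_j}|\ge\hat{\mathbb E}(\ell_{f_i}-\ell_{f_j})^2>u^2.$$
So the sets $e_{f_i}+\frac{u^2}{4t}B'$ are disjoint. They all lie in $(1+\frac{u^2}{4t})B$. Comparing volumes, the packing number satisfies
$$N(u)\le2(1+4t/u^2)^d.\tag{14}$$

**Step 2: chain.** Let $\mathfrak R=\mathbb E\max_{\ell\in\mathcal L}|\hat{\mathbb E}[\varepsilon\ell]|$, where each pair receives an independent fair sign $\varepsilon$. Let $\hat\sigma^2=\max_{\ell\in\mathcal L}\hat{\mathbb E}\ell^2$.

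Since $0\in\mathcal L$, Dudley's bound [vdVW96, Corollary 2.2.8] gives the first inequality below. The second follows from (14) and $\log(1+x)\le\sqrt x$:
$$\mathfrak R\lesssim\frac1{\sqrt n}\,\mathbb E\int_0^{\hat\sigma}\sqrt{\log(2N(u))}\,du\lesssim\sqrt{\frac dn}\,\mathbb E\big[\hat\sigma+t^{1/4}\hat\sigma^{1/2}\big]\lesssim\sqrt{\frac dn}\sqrt{\mathbb E\hat\sigma^2+\varrho}.$$

By (13), every $\ell\in\mathcal L$ has $\mathbb E\ell^2\le\mathbb E|\ell|\le2\varrho$. The square is 2-Lipschitz on $[-1,1]$. Symmetrization and contraction [LT91, Theorem 4.12] therefore give $\mathbb E\hat\sigma^2\le2\varrho+8\mathfrak R$.

Thus $\mathfrak R\lesssim\sqrt{d(\varrho+\mathfrak R)/n}$, which implies $\mathfrak R\lesssim\sqrt{d\varrho/n}+d/n$. Finally, symmetrization gives $\mathbb EZ_\varrho\le16H^4\mathfrak R$. ∎

## D Proofs in Section 6

*Proof of Theorem 4.* Every $f$ has $\|e_f\|\le2H^2$, and $\eta\le1$ implies $d\le n$. So $Z:=Z_{2H^2}$ bounds the deviation over all of $\mathcal F$, and Lemma 3 gives $\mathbb EZ\lesssim H^5\sqrt{d/n}=H^5\eta^2/C$.

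Comparing the objective at $\hat f$ and at $Q^\star$ yields
$$\hat f(s_1)-J(\pi^\star)\le\lambda\big(\hat L(Q^\star)-\hat L(\hat f)\big)\le\lambda Z-\lambda L(\hat f).$$
By (2) and (3),
$$A_{\hat f}(\pi^\star)=\hat f(s_1)-J(\pi^\star)-e_{\hat f}(\pi^\star)\le\lambda Z-\lambda L(\hat f)+\sqrt{CL(\hat f)}\le\lambda Z+\frac C{4\lambda}.$$
Our choice of $\lambda$ gives
$$\mathbb EA_{\hat f}(\pi^\star)\lesssim H^{5/2}\eta.\tag{15}$$

Without regularization, the performance difference lemma states that
$$J(\pi^\star)-J(\pi_f)=\mathbb E^{\pi^\star}\big[Q^{\pi_f}(s,a)-Q^{\pi_f}(s,\pi_f(s))\big].$$
For a retained $f$, the integrand is at most $H\Gamma_f(s,a)/\Delta$ in (G), and at most $L_0(\Gamma_f(s,a)/\kappa)^{1/\beta}$ in (B). The suboptimality is therefore at most $HA_f(\pi^\star)/\Delta$ in (G). By Jensen's inequality, it is at most $L_0H(A_f(\pi^\star)/\kappa)^{1/\beta}$ in (B).

In (R), we use the following inequality, established in the proof of [LSW26, Theorem 5] for $[0,H]$-valued $f$:
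$$J(\pi^\star)-J(\pi_f)\le3(1+4H/\alpha)(1+H^3/\alpha)\,A_f(\pi^\star).$$

In each case, set $f=\hat f$, take expectations and apply (15). In (B), use Jensen's inequality once more. ∎

*Proof of Theorem 5.* By (2),
$$J(\pi^\star)-J(\pi_{\hat f})=e_{\hat f}(\pi_{\hat f})-e_{\hat f}(\pi^\star)-A_{\hat f}(\pi^\star)\le2\|e_{\hat f}\|.$$

Suppose that $\varrho/2<\|e_{\hat f}\|\le\varrho$. Full coverage and (3) give $L(\hat f)\ge\varrho^2/(4C)$. Since $\hat L(\hat f)\le\hat L(Q^\star)$, we also have $L(\hat f)\le Z_\varrho$. By Markov's inequality, this event has probability at most $4C\,\mathbb EZ_\varrho/\varrho^2$.

Put $\varrho_0=H^{8/3}\eta^{4/3}$ and $\varrho_j=2^j\varrho_0$. Summing over these radii and applying Lemma 3,
$$\mathbb E\|e_{\hat f}\|\le\varrho_0+\sum_{j\ge1}\frac{4C\,\mathbb EZ_{\varrho_j}}{\varrho_j}\lesssim\varrho_0+CH^4\sqrt{\frac d{n\varrho_0}}+\frac{CH^4d}{n\varrho_0}.$$
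The second term equals $\varrho_0$. The third is at most $H^{4/3}\eta^{8/3}\le\varrho_0$, because $C\ge1$ and $\eta\le1$. ∎

## E Limitations and Future Work

Our bounds are sharp in $n$, $d$, $C$ and $\Delta$. We have not determined the optimal dependence on $H$, $\alpha$, $L_0$ or $\kappa$, or the rate when $k$ grows with $n$. Theorem 4 uses known problem parameters, and both algorithms search over $\mathcal F$.

We use Bellman rank exactly as defined in [LSW26]: errors are summed over layers, and the factorization holds for all policies. The upper bounds rely on both features. The lower bounds for (G) and (B) also hold if rank and coverage are imposed layer by layer, since $\pi^\star$ and $\pi_\xi$ incur Bellman error only in layer 3. The full-coverage rate under a layerwise definition remains open.
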